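# The Approximation Exponent of Bounded-Hops Broadcast with Two Kinds of Wireless Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Power Bounded-Hops Broadcast asks for transmission powers of minimum sum such that a root reaches all $n$ nodes in at most $d$ hops. When the power needed for a link is the $\kappa$-th power of its Euclidean length, Calinescu, Kapoor and Sarwat gave an $O((\log n)^\kappa)$-approximation. We determine the best possible exponent when the network may contain two kinds of nodes, each with its own transmitter efficiency and receiver sensitivity. For every fixed rational $\kappa\ge2$, this exponent is $\kappa-1$, unless FPT = W[1].

Under that assumption, no polynomial-time algorithm has ratio $O((\log n/(\log\log n)^4)^{\kappa-1})$, even in the plane. In three dimensions the two kinds may have identical receivers. The hard instances need two kinds that differ by a factor polynomial in $n$. Conversely, we give an $O((\log n)^{\kappa-1})$-approximation for one or two kinds of nodes in any metric space. Both bounds extend to Min-Power Bounded-Hops Strong Connectivity, the upper bound for $d$ at least a constant times $\log n$.

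## 1 Introduction

Relaying a message over short links saves energy, but every relay adds delay. We study how well the energy can be minimized when the delay is limited.

The input is a set $V$ of $n$ nodes and a power requirement, or *cost*, $c(uv)$ for each ordered pair. A power assignment $p$ creates the link $uv$ whenever $p(u)\ge c(uv)$. We minimize the power $\sum_u p(u)$ under one of two constraints, with $d$ part of the input:

1. **Min-Power Bounded-Hops Broadcast.** A given root $r$ has a path of at most $d$ links to every node.
2. **Min-Power Bounded-Hops Strong Connectivity.** Every node has such a path to every other node.

In the *Euclidean case*, $c(uv)=\|u,v\|^\kappa$, where $\kappa$ is the path-loss exponent. This assumes identical devices. Non-uniform devices are a motivation for the asymmetric costs in [6, 7], and we consider the smallest number of different ones. In a *two-kind instance* the nodes are distinct points of a metric space, each of one of two kinds, and
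$$c(uv)=\big(g(\sigma,\tau)\,\|u,v\|\big)^\kappa$$
when $u$ has kind $\sigma$ and $v$ has kind $\tau$. The four positive numbers $g(\sigma,\tau)$ are part of the input. In our hard instances $g(\sigma,\tau)=\alpha_\sigma\beta_\tau$, with one factor for the transmitter and one for the receiver.

Calinescu, Kapoor and Sarwat [7] gave, for arbitrary costs, a broadcast of depth $O(d\log n)$ and power $O(\log n)$ times the optimum. In the Euclidean case, dividing the depth by $L$ multiplies the power by at most $L^{\kappa-1}$, which gives their ratio $O((\log n)^\kappa)$. For identical nodes and constant $d$, there are approximation schemes for broadcast in the plane [1, 11] and constant ratios for strong connectivity [14]. Without a hop bound, arbitrary costs allow ratio $O(\log n)$ [6]. NP-hardness and APX-hardness results for identical nodes appear in [10]. We know of no published improvement of the exponent $\kappa$ for general $d$, and of no published superlogarithmic lower bound for a geometric version of either problem.

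We show that for two-kind instances the exponent can be lowered by exactly one. We give an $O((\log n)^{\kappa-1})$-approximation, which also applies to the Euclidean case. Unless FPT = W[1], this ratio is optimal for two-kind instances in the plane up to a power of $\log\log n$. The exponent is also optimal under the *Satisfiability Hypothesis*, in the form used in [12]: for no fixed $\gamma>0$ can 3-SAT with $m$ clauses be solved in time $2^{O(m^{1-\gamma})}$. For example, with $\kappa=4$ the best ratio is $(\log n)^{3-o(1)}$. Our lower bounds make no claim about networks of identical nodes.

The lower bound starts from the recent superpolylogarithmic hardness of Directed Steiner Tree [2, 5, 12]. To turn a Steiner problem into a spanning problem, we give the Steiner vertices a slow connection to the root. This idea is taken from Hershkowitz and Huang [13], whose hardness for length-constrained spanning trees tolerates a factor less than two in depth. In our setting a factor two in depth costs only a constant factor in power. We therefore force almost $\log n$ slow connections onto one path, and we realize the resulting nonplanar digraph by points in the plane.

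The algorithm keeps the phases of [7, 16] and the spiders of Klein and Ravi [15]. Its new ingredient is Lemma 8, which charges the shortcuts of all phases together to one copy of the optimum.

Section 2 proves the lower bound and Section 3 the upper bound. Section 4 treats strong connectivity, Section 5 treats identical receivers, and Section 6 concludes. Throughout, $\kappa\ge2$ is a fixed rational on which constants may depend. Algorithms are deterministic and logarithms are binary. We write $\lambda(uv)=c(uv)^{1/\kappa}$, and for a path $Q$ we let $\lambda(Q)$ and $c(Q)$ be the sums over its arcs.

## 2 Hardness of Min-Power Bounded-Hops Broadcast

We reduce from the problem of deciding whether a graph with at most $2^s$ vertices has a clique of size $q$. We assume that $s$ is sufficiently large and that $3\le q\le s^{1/20}$.

### 2.1 Directed Steiner Tree with few terminals

The method of the next lemma is not new. The stages and the charging argument are those of Hajiaghayi and Yun [12] and Belgi and Nutov [5], and the labels are as in [5]. The records come from a known two-server retrieval scheme with short queries [3, 4]. We include a proof because we need these particular parameters.

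**Lemma 1** *In time $2^{O(s)}$ one can construct a digraph $G$ with arc costs in $[0,1]$, a root, and a set $K$ of $k\ge2$ terminals, with $\log k=O(q^2\log^3s)$, such that:*

*(a) if there is a $q$-clique, arcs of total cost 1 connect the root to all terminals;*

*(b) otherwise, connecting the root to at least half the terminals costs more than $s^\kappa$.*

**Proof.** There is one *stage* for each of the $h=\binom q2$ pairs $a<b$ in $\{1,\dots,q\}$. A *choice* for this stage is an ordered pair $(v_a,v_b)$ of adjacent vertices. If there is no $q$-clique, every sequence of $h$ choices assigns two different vertices to some index.

*Records.* Give each vertex $v$ a word $C_v\in\{0,1\}^{8s}$ so that any two words differ in at least a quarter of the positions. The greedy construction does this in time $2^{O(s)}$. Let $w$ be the least odd integer with $\binom{2w}{w}\ge8s$, so $4^w=O(s\log s)$. Name the positions by distinct $w$-subsets $I$ of $\{1,\dots,2w\}$.

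We work over $\mathbb F_2$ and write $z^J=\prod_{j\in J}z_j$. The *record* of $v$ at $z\in\mathbb F_2^{2w}$ consists of $z$ and the bits
$$R_J=\sum_{I\supseteq J}C_v(I)\,z^{I\setminus J}\qquad(|J|<w/2).$$
By the entropy bound there are at most $(4^w)^{0.812}=O(s^{0.82})$ such bits.

Let $x$ be the indicator vector of a position $I$. From a record we can compute $f(z)=\sum_{|J|<w/2}R_J\,(z+x)^J$. Since $w$ is odd, the records of $v$ at $z$ and $z+x$ satisfy
$$f(z)+f(z+x)=\sum_{I'}C_v(I')\sum_{J\subseteq I'}z^{I'\setminus J}(z+x)^J=\sum_{I'}C_v(I')\,x^{I'}=C_v(I).$$
Given $I$ and a claimed bit $y$, define the *label* of the record as $z+(f(z)+y\,z_{\min I})\,x$. The labels at $z$ and $z+x$ both lie in $\{z,z+x\}$, and their sum is $(1+C_v(I)+y)x$. So labeling is a bijection from the records of $v$ to $\mathbb F_2^{2w}$ if $y=C_v(I)$. Otherwise its image is half of $\mathbb F_2^{2w}$.

*Bundles.* Let $\rho=\lceil3(\kappa+1)\log s\rceil$. A *test* is a list of positions $I_1,\dots,I_\rho$, with repetitions allowed. A *reply* is an array of bits $y_{aj}$, for $a\le q$ and $j\le\rho$. It is *right* for the choice $(v_a,v_b)$ if $y_{aj}=C_{v_a}(I_j)$ and $y_{bj}=C_{v_b}(I_j)$ for all $j$.

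A *bundle* of this choice lists, for each $j\le\rho$, a group of $\rho$ records of $v_a$ and a group of $\rho$ records of $v_b$. Each choice has $N=2^{4w\rho^2}$ bundles. Given a test and a reply, label the two groups of $j$ using $I_j$ and the bits $y_{aj}$ and $y_{bj}$, respectively. This gives the bundle a label in a fixed set $\Lambda$ of size $N$.

Fix a choice and a test. All right replies give the same bijection from its bundles to $\Lambda$. All wrong replies together give at most $2\rho2^{-\rho}N$ labels, since a wrong bit confines each of the $\rho$ labels in its group to a fixed half.

*The digraph.* A *state* is a sequence of at most $h$ strings in the format of a bundle, and the root is the empty state. For each state $\pi$ of length $i-1$ and each choice $X$ of stage $i$, create a vertex $(\pi,X)$. It is entered from $\pi$ by an arc of cost $1/(hN^{i-1})$. It has free arcs to the $N$ states that extend $\pi$ by a bundle of $X$.

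A terminal is a test together with an element of $\Lambda^h$. A state of length $h$ has a free arc to a terminal if, under its test, some reply produces its $h$ labels. Thus $k=(8s)^\rho N^h$ and $\log k=O(q^2\log^3s)$. States, terminals and replies have $o(s)$ bits, so the construction takes time $2^{O(s)}$.

For (a), use the choices of the clique at every reached state. Each stage costs $1/h$, and the right replies reach all terminals.

For (b), we may assume that the arcs form an arborescence. Fix for each reached terminal a reply that justifies its last arc. If this reply is wrong for some choice on the terminal's path, charge the terminal to the positive-cost arc of the first such stage $i$. This arc and the test determine the first $i-1$ labels. The arc therefore receives at most $2\rho2^{-\rho}k/N^{i-1}$ such charges.

Charge every other terminal to the positive-cost arc of stage $h$ on its path. This arc determines all the choices, two of which assign different vertices to one index. Their words must agree on the test, which happens for at most a $(3/4)^\rho$ fraction of the tests. Each such test determines the first $h-1$ labels. So the arc receives at most $(3/4)^\rho k/N^{h-1}$ further charges.

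In total, each unit of cost reaches at most $(2\rho2^{-\rho}+(3/4)^\rho)hk<k/(2s^\kappa)$ terminals. □

### 2.2 Main Construction

Let $L=\lfloor s/\log k\rfloor=\Omega(s/(q^2\log^3s))$. For each word $\omega$ over $K$ of length less than $L$, put $\mu_\omega=k^{-|\omega|}$. There are at most $2^s$ such words, and $\sum_\omega\mu_\omega=L$. Build a digraph $\Gamma$ as follows.

- For each $\omega$, take a copy $G_\omega$ of $G$, with root $o_\omega$ and costs multiplied by $\mu_\omega$.
- If $|\omega|<L-1$, add a free arc from each terminal $t$ of $G_\omega$ to $o_{\omega t}$.
- Add a *hub* $z_\omega$ with free arcs to all non-root vertices of $G_\omega$. No arc enters a hub.
- Add a free arc to $o_\emptyset$ from every other vertex. These arcs are for Section 4.

Let $M$ be the least power of two that is at least $2^s$ and at least the numbers of vertices and of arcs of $\Gamma$. Set
$$\delta=M^{-20},\qquad D=M^{24},\qquad d=8D.$$
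Identify the vertices with $1,2,\dots$ so that $z_\omega=o_\omega+1$. Identify the arcs with $1,2,\dots$ as well.

*Strong* nodes have $\alpha=\beta=1$. *Weak* nodes have $\alpha=M^5$ and $\beta=M^3$. The nodes are placed in rows, columns and loops.

**Rows.** The row of a vertex $u$ consists of strong nodes at $(x,uM)$, for all multiples $x$ of $\delta$ in $[0,3M^2]$. For each arc $e$ not incident with $u$, we leave a *gap* by omitting the nodes with $|x-2eM|<M^{-2}$.

**Columns.** For an arc $e=uv$, let $\theta_e$ be the least positive multiple of $1/M$ such that $\theta_e^\kappa$ is at least the cost of $e$. The column of $e$ consists of weak nodes at spacing $\delta$ on the line $x=2eM$, between rows $u$ and $v$. It begins at distance $\theta_eM^{-3}$ from row $u$ and ends at distance $\delta$ from row $v$.

**Loops.** Let $\eta_\omega$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $D\eta_\omega^\kappa\ge\mu_\omega$. Then $M^{-13}\le\eta_\omega\le1$. The loop of $\omega$ leaves the right end of row $o_\omega$ and goes right for distance $D\eta_\omega$. It then goes up for distance $M$ and returns to the right end of row $z_\omega$. It carries strong nodes at spacing $\eta_\omega$, so it has at most $3D$ steps. Its two endpoints count as row nodes only.

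The root $r$ is the left end of row $o_\emptyset$. Rows and columns together contain at most $7M^{23}\le D$ nodes, and $M\le n\le M^{26}$. Hence $\log n=\Theta(s)$, and the construction takes time $2^{O(s)}$.

### 2.3 Analysis and Correctness

**Lemma 2** *If there is a $q$-clique, then there is an assignment of power at most $2^{\kappa+3}L$ in which every node has paths of at most $4D$ links from and to $r$.*

**Proof.** Give each node the largest of the following powers that apply to it.

- Every row and column node gets $(M^8\delta)^\kappa\le1/D$. This links such nodes at distance $\delta$ in both directions and costs at most 1 in total.
- Each of the at most $2M^2$ nodes bordering a gap gets $(2M^{-2})^\kappa$. This bridges all gaps and costs at most 1.
- The first node of every step of loop $\omega$ gets $\eta_\omega^\kappa$. All loops together cost at most $3\cdot2^\kappa L$.
- To *open* an arc $e=uv$, give the node $(2eM,uM)$ power $\theta_e^\kappa$, which links it to column $e$. Open all free arcs and, in every copy, the arcs of Lemma 1(a). Since $\theta_e^\kappa\le2^\kappa(\mathrm{cost}(e)+M^{-\kappa})$, this costs at most $2^\kappa(L+1)$.

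The total is at most $2^{\kappa+3}L$.

Every row $o_\omega$ is reached from $r$ without using a loop. The loop of $\omega$ then leads to row $z_\omega$ and on to the other rows of $G_\omega$. Every column is reached from the row of its head. So every node is reached by a simple path that uses at most one loop, and such a path has at most $4D$ links.

In the other direction, a loop node continues to its hub's row, and a column node continues to its head's row. Every row other than $o_\emptyset$ has an open column to row $o_\emptyset$. Again at most one loop is used. □

Call the union of row $o_\omega$, loop $\omega$ and row $z_\omega$ a *track*. Every other row is a track by itself.

**Lemma 3** *Every link of cost less than $M^\kappa$ is of one of the following types:*

*(a) a link within a track, of Euclidean length less than $M$;*

*(b) a link within a column;*

*(c) a link, in either direction, between a column and the row of its head;*

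*(d) a link into a column $e$ from the row of its tail. It costs at least $\theta_e^\kappa$, and its sender is at distance less than $M$ from the line $x=2eM$.*

**Proof.** A link between strong nodes is shorter than $M$, and different tracks are at least $M$ apart. A link between weak nodes is shorter than $M^{-7}$, so it stays in a column.

A link from a strong to a weak node is shorter than $M^{-2}$. Because of the gaps, it starts in the row of the column's head or tail. In the latter case $\lambda\ge M^3\cdot\theta_eM^{-3}=\theta_e$.

A link from a weak to a strong node is shorter than $M^{-4}\le\theta_eM^{-3}$, so it ends in the row of the head. □

Fix a feasible broadcast assignment of power $P<M^\kappa$. An arc $e$ of $\Gamma$ is *paid* if a link of type (d) enters its column. Select the sender of one such link for each paid arc. By Lemma 3(d), different arcs have different senders.

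Let $P_\omega$ be the total power of the nodes of loop $\omega$ and of the senders selected for arcs of $G_\omega$. Then $\sum_\omega P_\omega\le P$, and the paid arcs of $G_\omega$ cost at most $P_\omega$. A terminal of $G_\omega$ is *served* if paid arcs of $G_\omega$ connect $o_\omega$ to it.

**Lemma 4** *Let $t_1\cdots t_L\in K^L$ and $\omega_i=t_1\cdots t_{i-1}$. Let $Q$ be a simple path of links from $r$ to the row of terminal $t_L$ of $G_{\omega_L}$. If $t_i$ is not served in $G_{\omega_i}$, then at least $D(\mu_{\omega_i}/P_{\omega_i})^{1/(\kappa-1)}$ links of $Q$ start in loop $\omega_i$.*

**Proof.** Write $\omega=\omega_i$. By Lemma 3, the rows visited by $Q$ form a walk whose steps are paid arcs of $\Gamma$ or passages along loops. This walk visits terminal $t_i$ of $G_\omega$. For $i=L$ it ends there. For $i<L$, the only entrance to the copies and hubs whose words begin with $\omega t_i$ comes from that terminal.

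Every step into a non-root vertex of $G_\omega$ is a paid arc of $G_\omega$ or comes from $z_\omega$. Since $t_i$ is not served, $Q$ visits row $z_\omega$.

Trace $Q$ backward from its first node in that row until it leaves the horizontal line of the row. No column has head $z_\omega$, so all nodes met belong to the track. The lower line of the track is at distance $M$, so we stop on the vertical side of the loop. We have found a subpath whose senders all belong to the loop and whose Euclidean length is at least $D\eta_\omega$. If it has $j$ links, convexity gives
$$P_\omega\ge j\,(D\eta_\omega/j)^\kappa\ge\mu_\omega(D/j)^{\kappa-1}.\qquad\square$$

**Lemma 5** *If there is no $q$-clique, every broadcast of depth at most $d$ has power greater than $\frac L2(L/40)^{\kappa-1}$.*

**Proof.** Suppose that $P\le\frac L2(L/40)^{\kappa-1}$, which is less than $M^\kappa$. Call $\omega$ *cheap* if $P_\omega\le(L/40)^{\kappa-1}\mu_\omega$. The other words have total weight $\sum\mu_\omega\le L/2$, so the cheap words have total weight at least $L/2$. Since $(L/40)^{\kappa-1}<s^\kappa$, Lemma 1(b) shows that at least half the terminals of a cheap copy are not served.

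Choose $t_1\cdots t_L$ uniformly at random. A word $\omega$ is a prefix of it with probability $\mu_\omega$. So in expectation there are at least $L/4$ indices $i$ with $\omega_i$ cheap and $t_i$ not served. Fix a word with at least that many.

By Lemma 4, each such index contributes at least $40D/L$ links to every simple path from $r$ to the corresponding row. These links start in different loops for different indices. The path therefore has at least $10D>d$ links, a contradiction. □

Lemmas 2 and 5 give the main result.

**Theorem 6** *Consider Min-Power Bounded-Hops Broadcast on two-kind instances in the plane with $g(\sigma,\tau)=\alpha_\sigma\beta_\tau$.*

*(a) Unless FPT = W[1], it has no polynomial-time $O\big((\log n/(\log\log n)^4)^{\kappa-1}\big)$-approximation.*

*(b) Under the Satisfiability Hypothesis, it has no polynomial-time $O((\log n)^{\kappa-1-\varepsilon})$-approximation for any fixed $\varepsilon>0$.*

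**Proof.** We have $\log n=\Theta(s)$, and the bounds of Lemmas 2 and 5 differ by a factor
$$\Omega(L^{\kappa-1})=\Omega\big((s/(q^2\log^3s))^{\kappa-1}\big).$$
An algorithm whose ratio is less than half this factor decides the clique problem in time $2^{O(s)}$.

For (a), take $s$ minimal for the given graph. The ratio is small enough whenever $\log s\ge Cq^2$, for a sufficiently large constant $C$, and then the running time is polynomial in the size of the graph. Otherwise the size of the graph is bounded by a computable function of $q$, and we use exhaustive search. Thus Clique is fixed-parameter tractable.

For (b), divide the $m$ clauses of a 3-SAT formula evenly into $q=\lceil m^\gamma\rceil$ groups. Create a vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments of different groups. This graph has a $q$-clique exactly when the formula is satisfiable, and we may take $s=\Theta(m^{1-\gamma})$. For a small rational $\gamma>0$ we have $q\le s^{1/20}$ and $(q^2\log^3s)^{\kappa-1}=o(s^\varepsilon)$. The formula is then decided in time $2^{O(m^{1-\gamma})}$. □

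## 3 Approximation for Min-Power Bounded-Hops Broadcast

We now show that the exponent in Theorem 6 is attained. Consider a two-kind instance in any metric space. Let $T$ be an optimum arborescence, $p_T(u)$ the largest cost of an arc of $T$ leaving $u$, and $B=\sum_up_T(u)$. Put $\Phi=\lceil\log_{4/3}n\rceil$.

### 3.1 Main Algorithm

The algorithm has an integer parameter $h\ge1$.

**Spider.** A spider for $U\subseteq V\setminus\{r\}$ has a *center* $v$, a power $\pi$, and a nonempty set of *feet* in $U$. Each foot has a *leg*, a path of at most $6h-1$ arcs that ends at the foot. The leg starts at $v$ or at a node $y$ with $c(vy)\le\pi$. The *price* of the spider is $\pi$ plus the costs of its legs. The spider is *valid* if it has at least two feet or if $v=r$.

A valid spider of least price per foot can be found in polynomial time. For each $v$ and each $\pi\in\{0\}\cup\{c(vy):y\ne v\}$, compute the cheapest leg to every node of $U$ by the Bellman–Ford algorithm. Then try each number of feet, taking the cheapest ones.

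**Algorithm 1** Broadcast($h$)

**Require:** A two-kind instance, a root $r$, and an integer $h\ge1$.

**Ensure:** A broadcast of depth at most $6h\Phi$.

```
R ← V \ {r}
while R ≠ ∅ do                                (one phase)
    U ← R;  Z ← ∅
    while |U| > |R|/2 do
        buy a valid spider for U of least price per foot
        remove its feet from U and add its center to Z
    R ← (U ∪ Z) \ {r}
give each node the largest power it needs in a bought spider
```

### 3.2 Analysis and Correctness

With two kinds of nodes, $\lambda$ need not satisfy the triangle inequality. The following lemma replaces it.

**Lemma 7** *Let $Q$ be a path from $u$ to $v$.*

*(a) There is a path from $u$ to $v$ with at most five arcs, each having $\lambda\le\lambda(Q)$.*

*(b) There is a path from $u$ to $v$ with at most $6h-1$ arcs and cost at most $c(Q)+5\lambda(Q)^\kappa/h^{\kappa-1}$.*

**Proof.** We may assume that $Q$ has an arc. Among the pairs of kinds that occur on its arcs, let $(\sigma,\tau)$ minimize $g$. Let $x$ be the first node of kind $\sigma$ on $Q$ and $y$ the last node of kind $\tau$. Then $x$ precedes $y$, and $\lambda(xy)\le\lambda(Q)$ by the choice of the pair.

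All nodes before $x$ have the same kind. By the triangle inequality, one arc can replace the subpath from $u$ to the predecessor of $x$ without increasing $\lambda$. So at most two arcs lead from $u$ to $x$, and similarly from $y$ to $v$. This proves (a).

For (b), remove from $Q$ the longest initial block with $\lambda\le\lambda(Q)/h$, together with the following arc, and repeat. This divides $Q$ into at most $h$ blocks and at most $h-1$ single arcs. Keep the single arcs and apply (a) to each block. □

Give each node of $T$ the weight $w(u)=p_T(u)^{1/\kappa}$, and let the weight of a path be the sum over its nodes. Then $\sum_uw(u)^\kappa\le B$, and a directed path of $T$ has at most $d$ nodes of positive weight. The next lemma uses only these two facts.

Let $\ell_j$ be the largest $\ell$ such that $T$ contains $j$ node-disjoint directed paths, each of weight at least $\ell$. Set $\ell_j=0$ for $j>n$.

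**Lemma 8** $\ \sum_{j\ge1}\ell_j^\kappa\le2^{\kappa+1}d^{\kappa-1}B$.

**Proof.** Join each non-leaf node to a child at which the heaviest downward path starts. This partitions $T$ into directed paths, which we call *chains*. A directed path starting on a chain $\Pi$ weighs at most $w(\Pi)$.

Fix $\ell>0$ and call a chain *heavy* if it weighs at least $\ell/2$. Consider a directed path of weight at least $\ell$. From its first node outside the heavy chains onward, it weighs less than $\ell/2$. So it has weight at least $\ell/2$ on heavy chains, and hence
$$|\{j:\ell_j\ge\ell\}|\le\frac2\ell\sum_{\Pi:\,w(\Pi)\ge\ell/2}w(\Pi).$$
Multiplying by $\kappa\ell^{\kappa-1}$ and integrating over $\ell>0$ gives
$$\sum_j\ell_j^\kappa\le\frac{\kappa\,2^\kappa}{\kappa-1}\sum_\Pi w(\Pi)^\kappa.$$
Finally, $w(\Pi)^\kappa\le d^{\kappa-1}\sum_{u\in\Pi}w(u)^\kappa$ by convexity. □

**Lemma 9** *Let $U\subseteq V\setminus\{r\}$ be nonempty and let $j=\lceil|U|/4\rceil$. Some valid spider for $U$ has price per foot at most $2B/|U|+5\ell_j^\kappa/h^{\kappa-1}$.*

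**Proof.** We use the decomposition of [7, 15], at first ignoring the bound on the number of arcs in a leg. Take a deepest node $v$ whose subtree contains at least two nodes of $U$. These nodes are the feet of a spider with center $v$ and power $p_T(v)$. Its legs are paths of $T$ starting at distinct children of $v$, together with the one-node leg $v$ if $v\in U$. Delete the subtree and repeat. If one node of $U$ remains, it is the foot of a last spider with center $r$, whose leg starts at a child of $r$.

All legs are node-disjoint, and the total price is at most $B$. At most $j-1<|U|/4$ legs weigh more than $\ell_j$. Delete these legs, and then delete the spiders that are no longer valid. Each overweight leg accounts for at most two lost feet, so more than $|U|/2$ feet remain.

Every remaining leg $Q$ has $\lambda(Q)\le w(Q)\le\ell_j$. Applying Lemma 7(b) to it adds at most $5\ell_j^\kappa/h^{\kappa-1}$ to the price. The lemma follows by averaging. □

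**Lemma 10** *Algorithm 1 returns a broadcast of depth at most $6h\Phi$ and power $O(\Phi+(d/h)^{\kappa-1})\,B$.*

**Proof.** Let $n_i=|R|$ at the start of phase $i$. The phase removes at least $n_i/2$ feet and adds at most half as many centers as it removes feet. Thus $n_{i+1}\le3n_i/4$, and there are at most $\Phi$ phases. By induction, after $i$ phases every node is reached from $R\cup\{r\}$ within $6hi$ hops.

During phase $i$ we have $|U|>n_i/2$. By Lemma 9, the price of the phase is at most
$$4B+5n_i\,\ell_{\lceil n_i/8\rceil}^\kappa/h^{\kappa-1}.$$
Since $n_i\le4(n_i-n_{i+1})$ and the $\ell_j$ are nonincreasing,
$$\sum_in_i\,\ell_{\lceil n_i/8\rceil}^\kappa\le4\sum_{m\ge1}\ell_{\lceil m/8\rceil}^\kappa=32\sum_j\ell_j^\kappa.$$
The power is at most the total price, so Lemma 8 completes the proof. □

### 3.3 Small hop bounds

**Lemma 11** *A broadcast of depth at most 5 and power $O(d^{\kappa-1})B$ can be found in polynomial time.*

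**Proof.** Let $\Delta$ be the largest distance from $r$, and let $Q$ be the path of $T$ to a node at that distance. By convexity, $\lambda(Q)^\kappa\le d^{\kappa-1}B$. Choose $\sigma,\tau,x$ as in the proof of Lemma 7. Two arcs with $\lambda\le\lambda(Q)$ suffice to reach $x$. Since $g(\sigma,\tau)\Delta\le\lambda(Q)$, power $(2\lambda(Q))^\kappa$ at $x$ reaches every node of kind $\tau$. By enumeration we can therefore reach all nodes of one kind within three hops, at power $O(d^{\kappa-1})B$.

Let $A$ consist of these nodes and $r$. The nodes of $Y=V\setminus A$ all have the other kind $\tau'$. We cover $Y$ by balls. A ball of radius $t$ centered at a node of kind $\sigma'$ has price $(g(\sigma',\tau')t)^\kappa$. If its center is a node $y\in Y$, we add $\min_{a\in A}c(ay)$. For this price, all nodes of $Y$ in the ball are reached within two hops of $A$.

We claim that some cover has price at most $3^\kappa d^{\kappa-1}B$. Deleting $A$ from $T$ leaves subtrees $T_y$, each rooted at a child $y$ of a node of $A$. Let $t_y$ be the largest distance from $y$ to a node of $T_y$, and let $B_y=\sum_{u\in T_y}p_T(u)$. By convexity, $(g(\tau',\tau')t_y)^\kappa\le d^{\kappa-1}B_y$.

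For $a\in A$ with children in $Y$, let $t$ be the largest distance from $a$ to such a child. Let $y$ be such a child with the largest $t_y$.

- If $t_y\le t$, the ball of radius $2t$ around $a$ covers all their subtrees, at price at most $2^\kappa p_T(a)$.
- Otherwise the ball of radius $3t_y$ around $y$ does so, at price at most $p_T(a)+3^\kappa d^{\kappa-1}B_y$.

Summing over $a$ proves the claim.

To find a cover we use the primal-dual method of Charikar and Panigrahy [8]. Only radii equal to a distance from the center are needed. Give each node of $Y$ a variable, subject to the sum in every ball being at most its price. Raise the variables one at a time until every node lies in a tight ball. Scan the tight balls by decreasing radius, keeping each one that shares no node of $Y$ with a ball already kept.

The kept balls cost at most the sum of the variables, which is at most the price of any cover. Tripling their radii covers $Y$ and multiplies the price by at most $3^\kappa$. □

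**Theorem 12** *Min-Power Bounded-Hops Broadcast has a polynomial-time $O((\log n)^{\kappa-1})$-approximation on two-kind instances in any metric space.*

**Proof.** For $d\ge6\Phi$, use Lemma 10 with $h=\lfloor d/(6\Phi)\rfloor$. The ratio is $O(\Phi+\Phi^{\kappa-1})$, and $\kappa\ge2$. For $5\le d<6\Phi$, use Lemma 11.

For $d\le4$, form the tree of all prefixes of sequences $r=v_0,\pi_0,v_1,\pi_1,\dots,v_d$, where $\pi_i$ is the cost of an arc leaving $v_i$ and $c(v_iv_{i+1})\le\pi_i$. Appending $\pi_i$ costs $\pi_i$, and appending a node is free. The group of a node $v$ consists of the prefixes ending in $v$.

This tree has polynomial size. The arborescence $T$ gives a rooted subtree of cost $B$ that meets all groups. Conversely, any such subtree gives a feasible assignment of no greater power. Group Steiner Tree with $n$ groups on a tree of constant height has a polynomial-time $O(\log n)$-approximation [9]. □

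## 4 Min-Power Bounded-Hops Strong Connectivity

The assignment of Lemma 2 has diameter at most $8D=d$. Every assignment of diameter at most $d$ is a feasible broadcast, so Lemma 5 applies to it. The lower bound therefore holds on the same instances.

For the upper bound, we combine paths from and to an arbitrary root $r$, as in [7]. Let $B$ now be the optimum for strong connectivity. Suppose $d\ge12\Phi$ and put $h=\lfloor d/(12\Phi)\rfloor$. Lemma 10 gives paths of at most $d/2$ links from $r$, at power $O(\Phi^{\kappa-1})B$.

The optimum also contains an incoming arborescence of depth at most $d$. Each node has at most one outgoing arc in it, so its arc costs sum to at most $B$. Reverse all arcs and costs, which gives another two-kind instance, and call the reversed arborescence $T$. Run Algorithm 1 on this instance, allowing only spiders with $\pi=0$.

For the analysis, let $w(u)$ be the $\lambda$-value of the arc of $T$ entering $u$, and let $w(r)=0$. Lemma 8 applies to these weights. In Lemma 9, let the legs start at the center. They are arc-disjoint, so their total cost is at most $B$. After removing their first nodes they are node-disjoint, and their weights equal the $\lambda$-values of the full legs. Hence Lemmas 9 and 10 hold as before, and they now bound the sum of the costs of the bought arcs. Reversing these arcs gives paths of at most $d/2$ links to $r$, at power $O(\Phi^{\kappa-1})B$.

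**Theorem 13** *Both parts of Theorem 6 hold for Min-Power Bounded-Hops Strong Connectivity. For $d\ge12\lceil\log_{4/3}n\rceil$, this problem has a polynomial-time $O((\log n)^{\kappa-1})$-approximation on two-kind instances in any metric space.*

## 5 Identical Receivers in Three Dimensions

The weak receivers in Section 2 serve only to let columns cross rows. In three dimensions we can take $\beta=1$ for both kinds. The costs then have the form $c(uv)=\|u,v\|^\kappa/e(u)$ studied in [6], where $e(u)$ is the efficiency of $u$.

Keep the rows and loops at height 0 and fill in the gaps. The column of $e=uv$ now lies in the plane $x=2eM$. It starts at height $\theta_e$ above row $u$ and rises to height $M$. It then runs horizontally until it is above row $v$, and descends to height $\delta$. Its nodes have spacing $\delta$ and $\alpha=M^5$.

The bound of $7M^{23}$ on the number of row and column nodes still holds, and so does Lemma 2. It remains to check Lemma 3 for the links that involve a column.

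A link of cost less than $M^\kappa$ from a strong node is shorter than $M$. It can therefore enter column $e$ only from row $u$ or row $v$, and from row $u$ it costs at least $\theta_e^\kappa$. Its sender is at distance less than $M$ from the plane $x=2eM$. A link of cost less than $M^\kappa$ from a weak node is shorter than $M^{-4}<\theta_e$, so it stays in the column or ends in row $v$. The rest of Section 2.3 is unchanged.

**Theorem 14** *The lower bounds of Theorems 6 and 13 hold for points in $\mathbb R^3$ with $c(uv)=\|u,v\|^\kappa/e(u)$, where $e$ takes two values given in the input.*

## 6 Conclusions and Open Problems

For networks with two kinds of nodes, the best exponent of $\log n$ in a polynomial-time approximation of Min-Power Bounded-Hops Broadcast is $\kappa-1$, assuming FPT $\ne$ W[1] or the Satisfiability Hypothesis. The ratio in [7] is a factor $\log n$ for constructing the tree times a factor $(\log n)^{\kappa-1}$ for shortening it. We have removed the first factor. Under either assumption, an algorithm that lowers the exponent of the second must use a property of the Euclidean case that fails once a second kind of node is allowed.

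For two kinds of nodes, a power of $\log\log n$ remains between our bounds. Our two kinds differ by a factor polynomial in $n$, and it would be interesting to know how the best ratio depends on this factor. Finally, the construction relies on one-way links, so it gives no lower bound for Min-Power Bounded-Hops Symmetric Connectivity.
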